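# The Cost of Making Model Averaging Weights Sum to One: Sharp Rate Comparisons for All-Subset Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging (MA) weights are usually required to be nonnegative and to sum to one. For correctly ordered nested linear models, Xu and Zhang (2025) found that the second requirement is asymptotically free. We determine what it can cost when every subset of the predictors is a candidate. We consider fixed designs, in-sample squared risk, a mean vector of squared norm $O(n)$, and an error covariance with eigenvalues bounded away from zero and infinity.

Let $n^{-a}$, $n^{-b}$ and $n^{-c}$, with $c\le1$, be the orders of the oracle risks per observation of model selection, MA on the simplex, and MA on the unit hypercube. We prove that a triple $(a,b,c)$ occurs for some sequence of designs and means if and only if
$$0\le a\le b\le c,\qquad b\le 2a,\qquad c\le 3b,\qquad c\le 4a .$$
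Thus dropping the sum-to-one restriction can cube the convergence rate, and can do no more.

Under Gaussian errors with known covariance and for $0<b\le1/4$, we give designs in which the Mallows criterion on the hypercube attains the rate $n^{-3b}$, while no data-driven simplex weights beat $n^{-b}$. For $0<b\le2/9$, the oracle gap also occurs, up to a logarithmic factor, in designs whose condition number tends to one.

*Some key words:* Convergence rate, model averaging, model selection, non-nested models, weight set.

## 1 Introduction

Given a list of candidate regressions, model selection (MS) reports one fit and model averaging (MA) reports a weighted sum of the fits. An MA method therefore needs both a criterion and a set of admissible weights. The asymptotic optimality of a criterion is always relative to that set. Hansen (2007) and Hansen and Racine (2012) used a discrete subset of the unit simplex, and Wan et al. (2010) used the whole simplex. Ando and Li (2014, 2017) removed the sum-to-one restriction, worked on the unit hypercube, and reported better predictions. In contrast, Breiman (1996) observed that nonnegative stacking weights sum to about one even when they are not forced to. Chen et al. (2023) explained this observation for nested models.

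Optimality within one weight set does not say which set to use. That question calls for a comparison of oracle risks, which Peng and Yang (2022) began for MS and simplex MA. Xu and Zhang (2025) allowed non-orthogonal predictors and a general error covariance, and also compared weight sets. For nested models ordered by importance, they showed that simplex MA can at most halve the risk of MS. They also showed that passing to the hypercube saves at most a constant multiple of the dimension of the smallest model.

Several later papers move beyond ordered nested models. Peng (2023) and G. Cui and Yang (2026) studied unordered nested models. B. Cui and Yang (2026) showed that non-nested MA on the simplex can improve the order of the risk. Zou et al. (2025) compared the effects of weight constraints on a given list of forecasts. To our knowledge, no sharp comparison of rates between the simplex and the hypercube is available for general designs.

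With a short non-nested list, the hypercube can win for a simple reason. If two models have orthogonal predictors, the sum of their fits is the fit of their union, so the relaxed weights merely supply a model missing from the list. To isolate the effect of the restriction itself, we let every subset of the predictors be a candidate. Under the bounded-mean and bounded-covariance assumptions of Section 2, our contributions are the following.

(i) For every design, the oracle risk per observation on the simplex is at most a constant times the cube root of that on the hypercube. For MS the corresponding bound is the fourth root. The proof converts arbitrary nonnegative weights into a distribution on unions of models.

(ii) These two inequalities, an elementary square-root inequality and the obvious ordering are the only constraints on the three risks. Every triple of orders between $1/n$ and $1$ that satisfies them occurs.

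(iii) Under Gaussian errors, and over stated ranges of rates, the cubic gap separates a feasible hypercube procedure from all data-driven simplex procedures. Up to a logarithm, the oracle gap persists in nearly orthogonal designs.

Section 2 states the setting and the questions. Section 3 gives the main results, and Section 4 treats discrete weights. Section 5 contains two examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Model Setting and Questions

We observe $y=\mu+\varepsilon\in\mathbb R^n$, where $E\varepsilon=0$ and $\mathrm{Cov}(\varepsilon)=\Omega$. The design $X=(x_1,\dots,x_p)$ is nonrandom, and $p$ may exceed $n$. For $S\subseteq\{1,\dots,p\}$, let $P_S$ be the orthogonal projection on the span of $\{x_j:j\in S\}$, with $P_\emptyset=0$. For a weight vector $w=(w_S)$, put
$$P(w)=\sum_S w_SP_S,\qquad L_n(w)=\|P(w)y-\mu\|^2 .$$
For nonrandom $w$, the risk is $R_n(w)=EL_n(w)=B(w)+V(w)$, where
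$$B(w)=\|\mu-P(w)\mu\|^2,\qquad V(w)=\mathrm{tr}\{P(w)^2\Omega\}.$$
We write $L_n(S)$ and $R_n(S)$ when $S$ has weight one and all other models have weight zero.

Let $\mathcal W_n$ be the unit simplex, $\mathcal W_n(N)$ its points with coordinates in $\{0,1/N,\dots,1\}$, and $\mathcal Q_n=[0,1]^{2^p}$. The oracle risks are
$$R_n^{\rm MS}=\min_S R_n(S),\quad R_n^{\rm MA}=\min_{\mathcal W_n}R_n,\quad R_n^{\rm HC}=\min_{\mathcal Q_n}R_n,\quad R_n^{+}=\inf_{w\ge0}R_n,$$
and $R_{n,N}^{\rm MA}=\min_{\mathcal W_n(N)}R_n$. Clearly
$$\|\mu\|^2\ge R_n^{\rm MS}\ge R_{n,N}^{\rm MA}\ge R_n^{\rm MA}\ge R_n^{\rm HC}\ge R_n^+ .$$
We ask five questions.

- **Q1.** How much smaller than $R_n^{\rm MA}$ and $R_n^{\rm MS}$ can $R_n^{\rm HC}$ be?
- **Q2.** Which combinations of orders can these three risks take?
- **Q3.** Do the gaps remain when the weights depend on the data?
- **Q4.** Do they require strongly collinear predictors?
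- **Q5.** Where does the discrete weight set lie in the comparison?

We use the first two assumptions of Xu and Zhang (2025), and no ordering or decay condition.

**Assumption 1.** $\|\mu\|^2\le c_0n$ for a constant $c_0\ge1$.

**Assumption 2.** $c_1I\preceq\Omega\preceq c_2I$ for constants $0<c_1\le c_2$.

Here $\preceq$ is the positive semidefinite order. We put $\kappa=c_2/c_1$ and write $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c_0,c_1,c_2$.

## 3 Comparisons of Selection, Simplex Averaging and Hypercube Averaging

### 3.1 Random Unions of Candidate Models

Dividing nonnegative weights by their sum rescales the fit and can create a large bias. We turn them into probabilities in a different way.

Given $w\ge0$ and $t>0$, retain each model $S$ independently with probability $1-e^{-tw_S}$. Let $U_t$ be the union of the retained models. The distribution of $U_t$ is a point of $\mathcal W_n$ that depends only on $w$ and $t$, and its averaging matrix is $EP_{U_t}$.

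**Lemma 1.** *Let $A=P(w)$. For every design, $w\ge0$ and $t>0$,*

*(i) $I-EP_{U_t}\preceq(I+tA)^{-1}$;*

*(ii) $E\,\mathrm{tr}P_{U_t}\le t\,\mathrm{tr}A$;*

*(iii) $\|EP_{U_t}\|_F\le2t\|A\|_F$.*

Part (i) controls the bias. Parts (ii) and (iii) control the variances of selecting $U_t$ and of averaging over it.

### 3.2 A Comparison of the Oracle Risks

**Theorem 1** (Answer to Question Q1). *Under Assumption 2, for every $X$ and $\mu$,*
$$R_n^{\rm MS}\le\{(\|\mu\|^2+\mathrm{tr}\,\Omega)R_n^{\rm MA}\}^{1/2},\tag{3.1}$$
$$R_n^{\rm MA}\le R_n^++3(\kappa\|\mu\|^4R_n^+)^{1/3},\tag{3.2}$$
$$R_n^{\rm MS}\le R_n^++2(\kappa c_2n\|\mu\|^4R_n^+)^{1/4}.\tag{3.3}$$
*If Assumption 1 also holds, then*
$$\frac{R_n^{\rm MS}}n\lesssim\Big(\frac{R_n^{\rm MA}}n\Big)^{1/2},\qquad \frac{R_n^{\rm MA}}n\lesssim\Big(\frac{R_n^{\rm HC}}n\Big)^{1/3},\qquad \frac{R_n^{\rm MS}}n\lesssim\Big(\frac{R_n^{\rm HC}}n\Big)^{1/4}.$$

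Inequality (3.1) is an application of the Cauchy–Schwarz inequality, and we claim no novelty for it. The substance lies in (3.2) and (3.3). They imply that, under Assumptions 1–2, the MS oracle is consistent whenever some nonrandom nonnegative weights are. The proof applies to any candidate list that contains the empty model and is closed under unions.

The next theorem shows that there are no further constraints.

**Theorem 2** (Answer to Question Q2). *Suppose that Assumption 2 holds and $n$ exceeds an absolute constant. Let $1\le\rho_3\le\rho_2\le\rho_1\le n$ satisfy*
$$\rho_1^2\le n\rho_2,\qquad \rho_2^3\le n^2\rho_3,\qquad \rho_1^4\le n^3\rho_3 .\tag{3.4}$$
*Then there are a design of full column rank $p<n$ and a mean $\mu=X\beta$ with $\|\mu\|^2\le n$ such that*
$$R_n^{\rm MS}\asymp\rho_1,\qquad R_n^{\rm MA}\asymp\rho_2,\qquad R_n^{\rm HC}\asymp R_n^+\asymp\rho_3 .$$

Taking the $\rho_i$ to be powers of $n$ gives the following.

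**Corollary 1.** *Let $c\le1$. The orders $R_n^{\rm MS}/n\asymp n^{-a}$, $R_n^{\rm MA}/n\asymp n^{-b}$ and $R_n^{\rm HC}/n\asymp n^{-c}$ occur in some sequence of problems satisfying Assumptions 1–2 if and only if*
$$0\le a\le b\le c,\qquad b\le2a,\qquad c\le3b,\qquad c\le4a .$$

**Remark 1.** Suppose $w$ is supported on models with one predictor. Then determinantal sampling gives a random subset for which Lemma 1(i) is an equality (Dereziński et al., 2020). The resulting simplex average has squared bias at most $2B(w)+2\|\mu\|^2/t^2$ and variance at most $\kappa t^2V(w)$. Hence combining marginal regressions can at most square the simplex rate. The cubic gap needs models with several predictors.

### 3.3 A Comparison of Data-Driven Procedures

With $2^p$ candidates, data-dependent weights could have a smaller risk than the best fixed weights. We therefore also bound the realized loss uniformly over each weight set.

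**Theorem 3** (Answer to Question Q3). *Suppose that $\varepsilon\sim N(0,\Omega)$ and Assumption 2 holds.*

*(i) In the problems of Theorem 2, if $\rho_3/\log n\to\infty$, then with probability tending to one,*
$$\min_SL_n(S)\gtrsim\rho_1,\qquad \min_{\mathcal W_n}L_n(w)\gtrsim\rho_2,\qquad \inf_{w\ge0}L_n(w)\gtrsim\rho_3 .$$

*(ii) Fix $0<b\le1/4$. There are designs, split into disjoint groups $S_1,\dots,S_M$, and means $\mu=X\beta$ with $\|\mu\|^2\le n$, with the following property. Let $\widehat w$ minimize*
$$\|y-P(w)y\|^2+2\,\mathrm{tr}\{P(w)\Omega\}$$
*over the weights in $\mathcal Q_n$ supported on $S_1,\dots,S_M$. Then $L_n(\widehat w)/n=O_p(n^{-3b})$, whereas $\min_{\mathcal W_n}L_n(w)/n\gtrsim n^{-b}$ with probability tending to one.*

The hypercube procedure in (ii) uses disjoint groups of predictors, as Ando and Li (2014) do. Its competitor may use all subsets and may choose simplex weights knowing both $y$ and $\mu$. In particular, the lower bound covers Mallows, jackknife and smoothed information-criterion weights on the simplex.

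### 3.4 Well-Conditioned Designs

The designs behind Theorems 2 and 3 are highly collinear. For orthogonal predictors and $\Omega=\sigma^2I$, on the other hand, $R_n^{\rm MA}=R_n^+$, because the best shrinkage factor for each coefficient lies in $[0,1]$. The next theorem shows that this equality is unstable.

**Theorem 4** (Answer to Question Q4). *Suppose that Assumption 2 holds.*

*(i) If $X^\top X$ is nonsingular with condition number $K$, then*
$$R_n^{\rm MS}\le2R_n^++3(\kappa K^2\|\mu\|^4R_n^+)^{1/3}.$$

*(ii) Fix $0<b\le2/9$. There are designs with $K\to1$ and means $\mu=X\beta$ with $\|\mu\|^2\le n$ such that, for large $n$,*
$$R_n^{\rm HC}/n\lesssim n^{-3b},\qquad R_n^{\rm MA}/n\gtrsim n^{-b}/\log n .$$
*Under Gaussian errors, the second bound also holds for $\min_{\mathcal W_n}L_n(w)/n$ with probability tending to one.*

Thus a bounded condition number tightens $c\le4a$ to $c\le3a$, but it does not lower the factor 3 in $c\le3b$.

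## 4 A Comparison with the Discrete Weight Set

**Theorem 5** (Answer to Question Q5). *Under Assumptions 1–2, for every design and $N\ge1$,*
$$\frac{R_n^{\rm MS}}{\kappa N^2}\le R_{n,N}^{\rm MA}\le R_n^{\rm MA}+\frac{\{(c_0+c_2)nR_n^{\rm MA}\}^{1/2}}N .$$
*For large $n$ and every $\rho\in[1,n]$, there are a design and a mean satisfying Assumption 1 such that $R_n^{\rm MA}\asymp\rho$ and $R_{n,N}^{\rm MA}\asymp\rho+(n\rho)^{1/2}/N$ for all $N$.*

For fixed $N$, the discrete weight set therefore always has the rate of MS.

## 5 Two Examples

**Example 5.1** (Equicorrelated predictors). Take $\Omega=I$ and $n$ unit-norm predictors with common inner product $\tau\in[1/n,1/2]$. Let $\mu=\sqrt n f$, where $f$ is the unit vector along $\sum_jx_j$. Every model of size $k$ has squared bias $nq_k$, where
$$q_k=\frac{(1-\tau)(1-k/n)}{1+(k-1)\tau}.$$
Minimizing $nq_k+k$ gives $R_n^{\rm MS}\asymp(n/\tau)^{1/2}$.

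Next, average uniformly over all models of size $k=\lceil(n/\tau)^{1/2}\rceil$, as in the complete subset regressions of Elliott et al. (2013). By symmetry, the averaging matrix has eigenvalue $1-q_k$ on $f$ and a single eigenvalue, at most $k/(n-1)$, on $f^\perp$. Its risk is $O(1/\tau)$.

Finally, give weight $\{1+(n-1)\tau\}^{-1}$ to each model with one predictor. This estimator is unbiased and has variance at most $1+(n\tau^2)^{-1}$.

Every linear estimator has risk at least $n/(n+1)$ here, and Theorem 1 supplies the other lower bounds. Hence
$$R_n^{\rm MS}\asymp(n/\tau)^{1/2},\qquad R_n^{\rm MA}\asymp1/\tau,\qquad R_n^{\rm HC}\asymp1+(n\tau^2)^{-1}.$$
At $\tau=n^{-1/2}$, the three rates per observation are $n^{-1/4}$, $n^{-1/2}$ and $n^{-1}$.

**Example 5.2** (One negative weight). Apply Lemma A.1 below, with small $\delta$, to an orthonormal basis $v_1,\dots,v_n$, and let $\mu=\sqrt n\,v_n$. Every proper submodel is nearly orthogonal to $\mu$. So $R_n^{\rm MS}\asymp n$, and (3.3) gives $R_n^+\asymp n$.

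Now put weight $1$ on the full model, $-1$ on a model with one predictor removed, and $1$ on the empty model. These weights sum to one, $P(w)$ is arbitrarily close to $v_nv_n^\top$, and the risk is $O(1)$. Nonnegativity is therefore essential in Theorem 1.

## 6 Conclusion

Under Assumptions 1–2, we have characterized the possible oracle rates, from $1/n$ to $1$, of selection, simplex averaging and hypercube averaging over all subsets. The sum-to-one restriction never destroys oracle consistency. It can, however, divide the exponent of the rate by three.

Two problems remain. First, Theorem 4(ii) covers only $b\le2/9$ and loses a logarithm, so we have not determined the full region of rates for well-conditioned designs. Second, Theorem 3(ii) takes the groups of predictors as given. The all-subset oracle cannot in general be attained from data (Peng, 2025), and it would be useful to know when suitable groups can be learned.

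## Appendix

### A.1 Proof of Lemma 1

(i) Give each $S$ an independent exponential clock of rate $w_S$, and retain $S$ once its clock rings. Then $U_t$ is a finite Markov chain that moves from $U$ to $U\cup S$ at rate $w_S$. With $\Gamma(t)=E(I-P_{U_t})$,
$$\Gamma'(t)=-\sum_Sw_SE(P_{U_t\cup S}-P_{U_t}).$$
The matrix $(I-P_U)P_S(I-P_U)$ has eigenvalues in $[0,1]$, and $P_{U\cup S}-P_U$ is the projection on its range. Hence
$$\Gamma'(t)\preceq-E\{(I-P_{U_t})A(I-P_{U_t})\}\preceq-\Gamma(t)A\Gamma(t).$$
The second step uses $E(DAD)\succeq0$ for the centered matrix $D=I-P_{U_t}-\Gamma(t)$. A quadratic comparison for an expected residual matrix also underlies the analysis of randomly pivoted Cholesky by Chen et al. (2025).

Since $U_t=\emptyset$ with positive probability, $\Gamma(t)$ is positive definite. Therefore
$$(\Gamma^{-1})'=-\Gamma^{-1}\Gamma'\Gamma^{-1}\succeq A .$$
Integrating from $\Gamma(0)=I$ and inverting proves (i).

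(ii) Let $Z$ be the sum of $P_S$ over the retained models. It has the same range as $P_{U_t}$. Thus $\mathrm{tr}P_{U_t}=\mathrm{rank}\,Z\le\mathrm{tr}Z$, and $E\,\mathrm{tr}Z\le t\,\mathrm{tr}A$.

(iii) We have
$$\|P_{U_t}-Z\|_F^2=\mathrm{rank}\,Z-2\,\mathrm{tr}Z+\mathrm{tr}Z^2\le\mathrm{tr}Z^2-\mathrm{tr}Z=\sum_{S\ne S'\ \rm retained}\mathrm{tr}(P_SP_{S'}).$$
Each trace is nonnegative, and each retention probability is at most $tw_S$. So both $E\|P_{U_t}-Z\|_F^2$ and $\|EZ\|_F^2$ are at most $t^2\|A\|_F^2$. The triangle and Jensen inequalities give (iii). ∎

### A.2 Proof of Theorem 1

For $w\in\mathcal W_n$ and $A=P(w)$, the Cauchy–Schwarz inequality gives
$$\sum_Sw_SR_n(S)=\mu^\top(I-A)\mu+\mathrm{tr}(A\Omega)\le\{(\|\mu\|^2+\mathrm{tr}\,\Omega)R_n(w)\}^{1/2}.\tag{A.1}$$
This proves (3.1).

Now let $w\ge0$. Replacing $w$ by its risk-minimizing nonnegative multiple, we may assume that $\mu^\top A\mu=\|A\mu\|^2+V(w)$. Then $\|A\mu\|^2\le\|\mu\|\,\|A\mu\|$, and so
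$$\mu^\top A\mu\le\|\mu\|^2.\tag{A.2}$$
For $x\ge0$, apply the Cauchy–Schwarz inequality to $1=(1-x)+(x/t)^{1/2}(tx)^{1/2}$. This gives
$$(1+tx)^{-1}\le(1-x)^2+x/t .$$
Using $0\preceq\Gamma(t)\preceq I$, Lemma 1(i) and (A.2), we obtain
$$\|\Gamma(t)\mu\|^2\le\mu^\top\Gamma(t)\mu\le B(w)+\|\mu\|^2/t .$$
Also $\|A\|_F^2\le V(w)/c_1$ and $\mathrm{tr}A\le\sqrt n\,\|A\|_F$. Parts (iii) and (ii) of Lemma 1 now yield
$$R_n^{\rm MA}\le B(w)+\|\mu\|^2/t+4\kappa t^2V(w),$$
$$R_n^{\rm MS}\le ER_n(U_t)\le B(w)+\|\mu\|^2/t+t\{\kappa c_2nV(w)\}^{1/2}.$$
Minimizing over $t$ and then over $w$ proves (3.2) and (3.3). The last assertion follows from $R_n^+\le R_n^{\rm HC}\le c_0n$. ∎

### A.3 Two Designs and Their Properties

Write $\varepsilon_E$ for the projection of $\varepsilon$ on a subspace $E$. Below, $c$ and $C$ are positive constants that may change from line to line. We use two facts.

**(F1)** The risk depends on the errors only through $\Omega$, and $V(w)\asymp\|P(w)\|_F^2$. To find orders of oracle risks, we may therefore use any convenient error law with covariance $I$.

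**(F2)** For Gaussian errors and $\dim E=d$, chi-square tail bounds give $c_1d/2\le\|\varepsilon_E\|^2\le2c_2d$ with probability at least $1-2e^{-d/16}$. Moreover, among any $d$ orthonormal coordinates $\varepsilon_j$, at least $cd$ are at most $-1$, with probability $1-O(1/d)$. Indeed, $\sum_j\min\{1,(-1-\varepsilon_j)_+\}$ has mean at least $2cd$, and its variance is at most $c_2d$ by the Gaussian Poincaré inequality.

The following classical confluent Vandermonde limit forces predictors to reveal directions in a prescribed order.

**Lemma A.1.** *Let $v_1,\dots,v_d$ be linearly independent, and put $x_i=\sum_{r=1}^d(i\delta)^{r-1}v_r$ for $i\le d$ and $\delta>0$. The $x_i$ form a basis of the span of the $v_r$. The span of any $k$ of them has a basis that converges to $(v_1,\dots,v_k)$ as $\delta\to0$.*

*Proof.* Vandermonde matrices with distinct nodes are invertible, which gives the first claim. For $|I|=k$ and $r\le k$, choose $(a_i)_{i\in I}$ with $\sum_ia_ii^{j-1}=1\{j=r\}$ for $j\le k$. Then $\delta^{1-r}\sum_ia_ix_i=v_r+O(\delta)$. ∎

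Fix integers $M\ge2$ and $d\ge1$ and a number $s>0$, with $Md\le n$ and $s\le n$. Take the following mutually orthogonal objects:

- subspaces $J_1,\dots,J_M$ of dimension $d$, whose sum we call $J$;
- unit vectors $f$ and $e$;
- the span of vectors $g_1,\dots,g_M$ with $\langle g_l,g_m\rangle=1\{l=m\}-1/M$.

Put $u_m=f+g_m$ and $\mu=\sqrt s\,f$. The $u_m$ are linearly independent and their mean is $f$. For $|T|=k$, the residual of $f$ on $\{u_m:m\in T\}$ is
$$r_T=q_kf-\frac{\sum_{m\in T}g_m}{1+k-k/M},\qquad \|r_T\|^2=q_k=\frac{1-k/M}{1+k-k/M}.\tag{A.3}$$
Always $q_k\le1/(k+1)$, and $q_k\ge1/(2k+1)$ when $k\le M/2$.

**The plain design** has $M$ groups of predictors. Group $m$ comes from applying Lemma A.1 to a basis of $J_m$ followed by $u_m$.

**The tilted design** has one more predictor in each group. Put $\eta=(M+1)^{-1/2}$ and $\psi_2=f+\eta e$. Let $\psi_1,\psi_3,\dots,\psi_M$ be orthonormal and orthogonal to everything above. Apply Lemma A.1 with parameter $\delta'$ to $(\psi_1,\dots,\psi_M)$ to get $z_1,\dots,z_M$. Group $m$ comes from applying Lemma A.1, with parameter $\delta$, to a basis of $J_m$ followed by $z_m$ and then $u_m$.

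Both designs have full column rank, and their column spaces contain $\mu$. For a subset $S$, let $T$ index its complete groups and put $k=k_S=|T|$. Let $\delta\to0$ and then $\delta'\to0$. At each stage the limiting vectors are linearly independent. Hence $P_S$ converges to the projection on the span of:

- a subspace of $J$ that contains $J_m$ for all $m\in T$;
- the vectors $u_m$, $m\in T$;
- in the tilted design, the vectors $\psi_1,\dots,\psi_i$, for some $i\ge k$.

If $S$ is a union of complete groups, the first subspace is $\bigoplus_{m\in T}J_m$ and $i=k$. The purpose of the tilt is that any two complete groups bring in $f+\eta e$. This biases all such fits in the same direction $e$, so simplex weights cannot cancel the bias.

Fix $\delta'$ and $\delta$ so that every $P_S$ is within $n^{-5}$ of its limit in operator norm. All weights used below with these two designs have sum at most $n$. Replacing each $P_S$ by its limit therefore changes $P(w)y$ by at most $n^{-4}\|y\|$. This is negligible, and we compute with the limits.

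Let $F=\mathrm{span}(f,e,g_1,\dots,g_M)$, which has dimension $M+1$. Define the events
$$\mathcal E=\{cd\le\|\varepsilon_{J_m}\|^2\le Cd\text{ for all }m,\ \ \|\varepsilon\|^2\le Cn\},\qquad \mathcal E'=\{\|\varepsilon_F\|^2\le Md/100\}.$$

**Lemma A.2.** *For large $n$, the following hold.*

*(a) In both designs, the weights $w^\circ\in\mathcal Q_n$ that give $\omega=(2-1/M)/M$ to each single complete group satisfy $R_n(w^\circ)\lesssim1+d/M$.*

*(b) In the plain design with $s=Md$, we have $R_n^{\rm MS}\lesssim d\sqrt M$ and $R_n^{\rm MA}\lesssim d$. On $\mathcal E$, $\min_SL_n(S)\gtrsim d\sqrt M$.*

*(c) In the tilted design with $s=M^2d$, we have $R_n^{\rm MS}\lesssim Md$. On $\mathcal E\cap\mathcal E'$, $\min_{\mathcal W_n}L_n(w)\gtrsim Md$.*

*Proof.* (a) Since $\|u_m\|^2=2-1/M$ and $\langle u_m,f\rangle=1$, we have $P(w^\circ)f=f$. The spaces $J$, $\mathrm{span}(u_1,\dots,u_M)$ and $\mathrm{span}(\psi_1)$ contribute at most $\omega^2Md$, $(\omega M)^2$ and $(\omega M)^2$ to $\|P(w^\circ)\|_F^2$. The total is at most $4d/M+8$.

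(b) Put $k=\lceil\sqrt M\rceil$. A union of $k$ groups has risk at most $sq_k+c_2k(d+1)\lesssim d\sqrt M$.

Now average uniformly over all such unions. By symmetry, the averaging matrix has eigenvalue $k/M$ on $J$ and eigenvalue $1-q_k$ on $f$. On the span of the $g_m$ it has a single eigenvalue, which is at most $k/(M-1)$. Its risk is therefore at most
$$sq_k^2+c_2\{dk^2/M+1+k^2/(M-1)\}\lesssim d .$$

On $\mathcal E$, every $S$ satisfies
$$L_n(S)=\|(I-P_S)\mu\|^2+\|P_S\varepsilon\|^2\ge sq_{k_S}+cdk_S .$$
If $k_S\ge\sqrt M/2$, the second term is $\gtrsim d\sqrt M$. Otherwise the first term is at least $Md/(\sqrt M+1)$.

(c) The full model has risk at most $c_2M(d+2)$. For the lower bound, put $v=f-e$.

If $i\ge2$, so that $\psi_2$ is present, then
$$(I-P_S)f=\frac{\eta^2r_T-q_k\eta e}{q_k+\eta^2},\qquad\text{so}\qquad \langle v,(I-P_S)f\rangle\ge\frac{\eta q_k}{q_k+\eta^2}.$$
If $i\le1$, then $k\le1$ and $\langle v,(I-P_S)f\rangle=q_k\ge1/3$. Note that $q_k\ge\eta^2$ when $k\le M/2$. Hence $\langle v,(I-P_S)f\rangle$ is always nonnegative, and it is at least $\eta/2$ when $k_S\le M/2$.

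Let $w\in\mathcal W_n$. Suppose first that the models with $k_S\le M/2$ carry weight at least $1/2$. Since $P_Sv\in F$ for all $S$, on $\mathcal E'$ we have
$$\langle v,\mu-P(w)y\rangle\ge\frac{\eta\sqrt s}4-\sqrt2\,\|\varepsilon_F\|\ge\Big(\frac{\sqrt{2/3}}4-\frac{\sqrt2}{10}\Big)\sqrt{Md},$$
and the constant is positive.

Otherwise, use that each $P_S$ commutes with the projection on $J$ and that $\mu\perp J$. On $\mathcal E$,
$$\langle\varepsilon_J,P(w)y-\mu\rangle=\sum_Sw_S\|P_S\varepsilon_J\|^2\ge cMd/4,\qquad\|\varepsilon_J\|^2\le CMd .$$
In both cases the Cauchy–Schwarz inequality gives $L_n(w)\gtrsim Md$. ∎

### A.4 Proof of Theorem 2

It suffices to make the dimension and $\|\mu\|^2$ smaller than $C_*n$ for an absolute constant $C_*$. One then uses $n/C_*$ and $\max(1,\rho_i/C_*)$ in the choices below; these numbers still satisfy (3.4).

We place three designs in mutually orthogonal subspaces and add their means.

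*Component I* is the plain design with
$$d=\lceil\max(\rho_1^2/n,\rho_3)\rceil,\qquad M=\lceil8\rho_1^2/d^2\rceil,\qquad s=Md .$$
By (3.4), $d\le2\rho_2\le2\rho_1$. Hence $M\ge2$, $d\sqrt M\asymp\rho_1$ and $Md\lesssim n$. Also
$$d/M\lesssim\max(\rho_1^4/n^3,\ \rho_3^3/\rho_1^2)\le\rho_3 .$$

*Component II* is the tilted design with
$$M=\lceil2\min(n/\rho_2,\sqrt{\rho_2})\rceil,\qquad d=\lceil450\rho_2/M\rceil,\qquad s=M^2d .$$
Here $2\le M\le3\sqrt{\rho_2}$, so $d\ge150\sqrt{\rho_2}\ge50M$. Also $Md\asymp\rho_2$, $s\lesssim n$ and
$$d/M\lesssim\max(\rho_2^3/n^2,\ 1)\le\rho_3 .$$

*Component III* has $\lceil\rho_3\rceil$ orthonormal predictors, each with coefficient one. Its full model has risk $\lesssim\rho_3$. With nonnegative weights, the $j$th fitted coordinate has the form $\pi_jy_j$ with $\pi_j\ge0$. So the loss is at least the number of coordinates with $\varepsilon_j\le-1$.

The total loss is the sum of the three component losses, each evaluated at the marginal weights for that component.

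For the upper bounds, combine the component choices: take the union of the models for MS, the product of the weights for the simplex, and the sum of the weight vectors for the hypercube. Lemma A.2 gives risks $\lesssim\rho_1$, $\lesssim\rho_2$ and $\lesssim\rho_3$, respectively.

For the lower bounds, use (F1) with errors that are independent random signs in an orthonormal basis adapted to the subspaces above. Then $\mathcal E$ always holds. In Component II, $\mathcal E'$ always holds because $d\ge150$. Components I, II and III give $R_n^{\rm MS}\gtrsim\rho_1$, $R_n^{\rm MA}\gtrsim\rho_2$ and $R_n^+\ge\rho_3/2$, respectively. ∎

### A.5 Proof of Theorem 3

(i) In Component I, $d/\log n\to\infty$ and $M\le n$. In Component II, $d\to\infty$ and $d\ge50M$. By (F2) and a union bound, $\mathcal E$ has probability tending to one in both components. Markov's inequality gives the same for $\mathcal E'$, and (F2) handles Component III. The loss bounds used in Section A.4 now apply.

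(ii) Use the tilted design with $M=\lceil n^b\rceil$, $d=\lfloor n/(2M^2)\rfloor$ and $s=M^2d$. As in (i), $\mathcal E\cap\mathcal E'$ has probability tending to one. Lemma A.2(c) then gives the lower bound $Md\asymp n^{1-b}$.

For the upper bound, put $\Delta=\widehat w-w^\circ$ and $D=\|P(\Delta)y\|$. The first-order condition for $\widehat w$ gives
$$D^2\le\langle P(\Delta)y,\ \mu-P(w^\circ)y\rangle+\langle P(\Delta)y,\varepsilon\rangle-\mathrm{tr}\{P(\Delta)\Omega\}.\tag{A.4}$$
Passing to the limiting projections changes each term by $o_p(1)$.

In the limit, $P(\Delta)y$ equals $\sum_m\Delta_m\varepsilon_{J_m}$ plus a vector in $F'=\mathrm{span}(\psi_1,u_1,\dots,u_M)$, which is orthogonal to $J$. Hence $D^2\ge cd\|\Delta\|^2$ on $\mathcal E$.

Put $\xi_m=\|\varepsilon_{J_m}\|^2-\mathrm{tr}(P_{S_m}\Omega)$, so that $E\xi_m^2\lesssim d$. The last two terms of (A.4) sum to at most
$$D\|\varepsilon_{F'}\|+\|\Delta\|\,\|\xi\|\le D\cdot O_p(\sqrt M).$$
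Therefore $D\le L_n(w^\circ)^{1/2}+O_p(\sqrt M)$. By Lemma A.2(a),
$$L_n(\widehat w)=O_p(d/M+M)=O_p(n^{1-3b}),$$
where the last step uses $b\le1/4$. ∎

### A.6 Proof of Theorem 4

(i) Take $w\ge0$ satisfying (A.2), and put $A=P(w)$ and $\pi_j=\sum_{S\ni j}w_S$. Since $\mathrm{tr}(P_SP_{S'})\ge|S\cap S'|$, we have $\sum_j\pi_j^2\le\|A\|_F^2$. So the model $T=\{j:\pi_j>\delta\}$ has variance at most $\kappa V(w)/\delta^2$.

Its residual $r=(I-P_T)\mu$ satisfies
$$r^\top Ar\le\lambda_{\min}(X^\top X)^{-1}\sum_{j\notin T}\pi_j\langle x_j,r\rangle^2\le K\delta\|r\|^2 .$$
Consequently,
$$\|r\|^2=\langle r,(I-A)\mu\rangle+\langle r,A\mu\rangle\le\|r\|\{B(w)^{1/2}+(K\delta)^{1/2}\|\mu\|\}.$$
Thus $R_n(T)\le2B(w)+2K\delta\|\mu\|^2+\kappa V(w)/\delta^2$. Minimizing over $\delta$ and $w$ proves (i).

(ii) *The design.* Put
$$G=\lceil n^b\rceil,\quad H=\lceil G^{3/2}\rceil,\quad\theta=(\log n)^{-1/2},\quad k=\Big\lfloor\frac{n\theta^2}{20G^2}\Big\rfloor,\quad\nu=Gk,\quad s=\frac{16G^2k}{\theta^2}.$$
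Then $\nu\asymp n^{1-b}/\log n$, $H=o(\nu)$ and $s+\nu\le n$.

Choose a matrix $h\in\{-1,1\}^{G\times H}$ with $\|h\|\le C\sqrt H$, with at least $H/3$ positive entries in each row, and with
$$\|h1_O\|^2\le4|O|(G+2|O|\log n)\quad\text{for all }O\subseteq\{1,\dots,H\}.\tag{A.5}$$
Independent random signs have all three properties with probability tending to one. The first is the standard bound $\|h\|\le C(\sqrt G+\sqrt H+t)$, valid with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). The second follows from Hoeffding's inequality. For the third, use $E\exp\{\|h1_O\|^2/(4|O|)\}\le2^{G/2}$, Markov's inequality, and a union bound over the at most $H^j$ sets of each size $j\ge1$.

Take orthonormal vectors $a_l$ for $l\le H$, spanning $E_1$, and $e_{gi}$ for $g\le G$ and $i\le k$, spanning $E_2\perp E_1$. Define $\Lambda:E_2\to E_1$ by
$$\Lambda e_{gi}=(kH)^{-1/2}\sum_lh_{gl}a_l ,$$
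so that $\|\Lambda\|\le C$. The predictors are the $a_l$ and the $x_{gi}=e_{gi}+\theta\Lambda e_{gi}$. The singular values of the design lie within $C\theta$ of one, so $K\to1$. Set
$$f=H^{-1/2}\sum_la_l,\qquad\bar e_g=k^{-1/2}\sum_ie_{gi},\qquad\mu=\sqrt s\,f+\sum_{g,i}e_{gi}.$$
Let $\Pi_O$ be the projection on $\{a_l:l\in O\}$, and put $f_O=\Pi_Of$.

*The hypercube.* Let $O_g=\{l:h_{gl}=1\}$ and $\alpha_g=|O_g|/H\ge1/3$. Let model $S_g$ contain $x_{g1},\dots,x_{gk}$ and the $a_l$ with $l\notin O_g$. Its column space is the orthogonal sum of the span of those $a_l$, the contrasts among $e_{g1},\dots,e_{gk}$, and the line through $\bar e_g+\theta f_{O_g}$. Hence
$$P_{S_g}\mu=\sqrt s\,(f-f_{O_g})+\gamma_g(\bar e_g+\theta f_{O_g}),\qquad\gamma_g=\frac{\sqrt k+\theta\alpha_g\sqrt s}{1+\theta^2\alpha_g}.$$
We have $\gamma_g\ge\theta\sqrt s/4=G\sqrt k$ and $\theta\gamma_g\le\sqrt s$.

Give $S_g$ the weight $\sqrt k/\gamma_g\le1/G$. The weighted sum of the $P_{S_g}\mu$ agrees with $\mu$ on $E_2$, and each of its $a_l$-coordinates lies in $[0,(s/H)^{1/2}]$. Weights in $[0,1]$ on the singleton models $\{a_l\}$ therefore make the estimator exactly unbiased.

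The contrasts contribute at most $k/G$ to $\|P(w)\|_F^2$. On the remaining $H+G$ dimensions, $P(w)$ has operator norm at most 2. Since $b\le2/9$,
$$R_n^{\rm HC}\lesssim k/G+H\lesssim n^{1-3b}.$$

*The simplex.* By (F1), it suffices to prove the loss bound under Gaussian errors. Write $y_1,y_2$ for the components of $y$ in $E_1,E_2$. By (F2), with probability tending to one, $\|y_2\|^2\le C\nu$, $\|\varepsilon_{E_1}\|^2\le CH$, and at least $c\nu$ coordinates of $y_2$ are nonpositive. Work on this event. All remainders below are uniform in $S$.

Suppose $S$ omits exactly the $a_l$ with $l\in O$ and contains exactly the $x_{gi}$ with $(g,i)\in\mathcal I$. Put $\alpha_S=|O|/H$, and let $\Pi_{\mathcal I}$ be the corresponding coordinate projection in $E_2$. The normal equations give
$$P_Sy=z+\theta\Pi_O\Lambda z+(y_1-\Pi_Oy_1),$$
$$z=(I+\theta^2\Pi_{\mathcal I}\Lambda^\top\Pi_O\Lambda\Pi_{\mathcal I})^{-1}\Pi_{\mathcal I}(y_2+\theta\Lambda^\top\Pi_Oy_1).$$
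It follows that
$$\|z-\Pi_{\mathcal I}y_2\|\le\theta\sqrt s\,\|\Lambda^\top f_O\|+o(\sqrt\nu).\tag{A.6}$$
Using (A.6) and $\|\Lambda^\top f_O\|^2\le C\alpha_S$, we get
$$\langle f,\mu-P_Sy\rangle=\alpha_S\sqrt s-\langle f-f_O,\varepsilon\rangle-\theta\langle\Lambda^\top f_O,z\rangle\ge\tfrac12\alpha_S\sqrt s-o(\sqrt\nu).\tag{A.7}$$

Next, $\|\Lambda^\top f_O\|=\|h1_O\|/H$ and $\theta\sqrt s\,G/H\le4\sqrt\nu$. So (A.5) gives
$$\theta\sqrt s\,\|\Lambda^\top f_O\|\le C\{(\alpha_S\sqrt s\cdot\theta\sqrt\nu)^{1/2}+\alpha_S\sqrt s\}\le C\alpha_S\sqrt s+o(\sqrt\nu).$$
Let $v\in E_2$ be the normalized indicator of the nonpositive coordinates of $y_2$. Then $\langle v,\mu\rangle\ge\sqrt{c\nu}$ and $\langle v,\Pi_{\mathcal I}y_2\rangle\le0$. By (A.6),
$$\langle v,\mu-P_Sy\rangle\ge\sqrt{c\nu}-C\alpha_S\sqrt s-o(\sqrt\nu).\tag{A.8}$$
Adding $2C$ times (A.7) to (A.8) yields, for every $S$,
$$\langle v+2Cf,\ \mu-P_Sy\rangle\ge\sqrt{c\nu}-o(\sqrt\nu).$$
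This inequality survives averaging with any $w\in\mathcal W_n$. Hence $L_n(w)\gtrsim\nu$. ∎

### A.7 Proof of Theorem 5

Let $w\in\mathcal W_n(N)$, and let $U$ be the union of the models with positive weight. Since $P(w)\mu$ lies in the range of $P_U$, the squared bias of $U$ is at most $B(w)$. Also
$$\mathrm{tr}P_U\le N^2\sum_Sw_S^2\,\mathrm{tr}P_S\le N^2\|P(w)\|_F^2 .$$
This proves the first inequality.

For the second we use Maurey's sampling argument (Pisier, 1981). Draw $N$ models independently from an optimal $w\in\mathcal W_n$ and average them. The expected risk is
$$(1-1/N)R_n(w)+N^{-1}\sum_Sw_SR_n(S),$$
and (A.1) applies.

For sharpness, take $\Omega=I$ and the plain design with $d=\lceil\rho/8\rceil$, $M=\lfloor n/(3d)\rfloor$ and $s=Md$. Lemma A.2(b), applied with random-sign errors, and (3.1) give $R_n^{\rm MS}\asymp(n\rho)^{1/2}$ and $R_n^{\rm MA}\asymp\rho$.

By (A.3), $\langle r_T,r_{T'}\rangle\ge-1/M$ for all $T,T'$. Thus, for $w\in\mathcal W_n(N)$,
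$$R_n(w)\ge\sum_Sw_S^2R_n(S)-s/M\ge R_n^{\rm MS}/N-d .$$
Together with $R_n(w)\ge R_n^{\rm MA}\gtrsim d$, this gives $R_{n,N}^{\rm MA}\gtrsim\rho+(n\rho)^{1/2}/N$. ∎

## References

Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *J. Amer. Statist. Assoc.* 109, 254–265.

Ando, T. and Li, K.-C. (2017). A weight-relaxed model averaging approach for high-dimensional generalized linear models. *Ann. Statist.* 45, 2654–2679.

Breiman, L. (1996). Stacked regressions. *Machine Learning* 24, 49–64.

Chen, X., Klusowski, J. M. and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Chen, Y., Epperly, E. N., Tropp, J. A. and Webber, R. J. (2025). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

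Cui, G. and Yang, Y. (2026). Model selection and averaging: Signal strength, ordering, and oracle risks. arXiv:2611.29189.

Dereziński, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Adv. Neural Inf. Process. Syst.* 33.

Elliott, G., Gargano, A. and Timmermann, A. (2013). Complete subset regressions. *J. Econometrics* 177, 357–373.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* 167, 38–46.

Peng, J. (2023). Model averaging: A shrinkage perspective. arXiv:2309.14596.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *J. Econometrics* 229, 246–262.

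Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. *J. Econometrics* 156, 277–283.

Xu, W. and Zhang, X. (2025). From model selection to model averaging: A comparison for nested linear models. *Econometric Theory*; arXiv:2202.11978.

Zou, J., Vasnev, A., Wang, W. and Zhang, X. (2025). A theoretical comparison of weight constraints in forecast combination and model averaging. arXiv:2510.26456.
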